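# A short convergence proof for proximal gradient schemes with nonmonotone line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Crisci, Rebegoldi, Toraldo and Viola for a proximal gradient method with a nonmonotone Armijo-like line search. The objective is the sum of a continuously differentiable function and a proper, convex, lower semicontinuous function, and the steplengths range in a compact subset of $(0,\infty)$. The theorem states that every limit point is stationary if the reference values of the line search are nonincreasing and their excess over the current objective value tends to zero. Our proof rests on one subgradient inequality and the mean value theorem. It extracts no further subsequence and uses neither compactness nor continuity of the proximal operator. The same estimates cover the max-type reference value, for which we remove three assumptions: closedness of the domain of the convex term, continuity of that term on its domain, and boundedness of the initial level set.

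## 1. Introduction

This note concerns the composite problem

$$\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+f_1(x) \tag{1}$$

under the following standing assumption.

**(A)** The function $f_1:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $f_0$ is continuously differentiable on an open set $\Omega\supseteq\overline{\operatorname{dom}(f_1)}$.

The model case is sparse regularization, where $f_1=\lambda\|\cdot\|_1$. Line search based proximal gradient methods for (1) take the form

$$y^{(k)}=\operatorname{prox}_{\alpha_kf_1}\big(x^{(k)}-\alpha_k\nabla f_0(x^{(k)})\big),\qquad x^{(k+1)}=x^{(k)}+\nu_k\big(y^{(k)}-x^{(k)}\big), \tag{2}$$

where the steplength $\alpha_k$ is freely chosen in $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$ and $\nu_k\in(0,1]$ is found by backtracking. This freedom leaves room for the Barzilai-Borwein (BB) rules [1], which are usually paired with a nonmonotone line search [7].

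Crisci, Rebegoldi, Toraldo and Viola [4] adapted the BB rules to $\ell_1$-regularized problems and embedded them in a nonmonotone version of (2). Their main convergence result [4, Theorem 4.2] assumes (A) and two conditions on the reference values of the line search, and asserts that every limit point is stationary. They deduce the same conclusion for the max-type reference value [4, Corollary 4.1] when $\operatorname{dom}(f_1)$ is closed, $f_1$ is continuous on it, and the initial level set is bounded.

The monotone case goes back to Tseng and Yun [16] and was developed by Bonettini, Loris, Porta and Prato [3], whose argument is adapted in [4] and generalized in [12]. All these proofs show by contradiction, along extracted subsequences, that the direction or the predicted decrease tends to zero. Convex problems without a Lipschitz gradient are treated in [2, 15]. For the max-type rule, the usual tool is the backward induction of Grippo, Lampariello and Lucidi [7], which relies on uniform continuity of the objective; see [4, 6, 10]. For methods that backtrack on $\alpha_k$ instead of $\nu_k$, this requirement has been removed by Olikier and Waldspurger [13] for projected gradient descent, and by Jia and Wang [9] when $\nabla f_0$ is locally Lipschitz and $f$ is bounded below.

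Here we prove [4, Theorem 4.2] directly, under exactly its hypotheses. The argument follows a single number, the decrease $\Delta_k$ predicted at iteration $k$. A rejected trial step bounds $\Delta_k$ by the squared variation of $\nabla f_0$ along that step. In turn, $\Delta_k$ bounds the error in the stationarity inequality at $x^{(k)}$. Hence one can pass to the limit along the given convergent subsequence, without identifying a limit of $y^{(k)}$, $\alpha_k$ or $\nu_k$. The same estimates show that the line search terminates, and they give [4, Corollary 4.1] under (A) alone. The ingredients are classical, and the simplification lies in how they are combined. Remarks 4.1 and 4.3 give the attributions and a detailed comparison.

Section 2 fixes the notation and two textbook facts. Section 3 records the spectral bounds of [4] for completeness. Section 4, which is independent of Section 3, contains the convergence analysis, and Section 5 concludes.

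## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $[x,y]$ for the segment joining $x$ and $y$. We set $f=+\infty$ outside $\operatorname{dom}(f_1)$, so that $f$ is lower semicontinuous and never equals $-\infty$. The subdifferential of the convex function $f_1$ at $x\in\operatorname{dom}(f_1)$ is

$$\partial f_1(x)=\{v\in\mathbb R^n:\ f_1(z)\ge f_1(x)+v^T(z-x)\ \ \forall z\in\mathbb R^n\}.$$

**Definition 2.1.** A point $x\in\operatorname{dom}(f_1)$ is *stationary* for (1) if $-\nabla f_0(x)\in\partial f_1(x)$.

This agrees with the definition $0\in\partial f(x)$ used in [4], because under (A) the limiting subdifferential of $f$ is $\nabla f_0(x)+\partial f_1(x)$ [14, Exercise 8.8 and Proposition 8.12].

**Lemma 2.1.** [11] *For $\alpha>0$ and $w\in\mathbb R^n$, the function $\frac12\|\cdot-w\|^2+\alpha f_1$ has a unique minimizer $y=\operatorname{prox}_{\alpha f_1}(w)$. It satisfies $y\in\operatorname{dom}(f_1)$ and $(w-y)/\alpha\in\partial f_1(y)$.*

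Throughout, $g^{(k)}=\nabla f_0(x^{(k)})$.

## 3. Spectral bounds for the Barzilai-Borwein-like rules

The following statement collects [4, Theorems 3.1 and 3.2]. The argument is that of [4, 5] in condensed form, and we claim no novelty for it.

Let $f_0(x)=\frac12x^TAx-b^Tx+c$ with $A$ symmetric positive definite, and let $f_1=\lambda\|\cdot\|_1$ with $\lambda>0$. Consider a step of (2) with $s=x^{(k)}-x^{(k-1)}\neq0$, and put $z=g^{(k)}-g^{(k-1)}=As$. Let

$$\mathcal J=\{i:\ x_i^{(k-1)}=0,\ |g_i^{(k-1)}|\le\lambda\},\qquad \mathcal I=\{1,\dots,n\}\setminus\mathcal J.$$

**Theorem 3.1.** *In this setting, let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $B=A_{\mathcal I\mathcal I}$. Then*

$$\frac1{\mu_{\max}}\ \le\ \alpha_k^{\mathrm{BB2}-\ell_1}:=\frac{s_{\mathcal I}^Tz_{\mathcal I}}{z_{\mathcal I}^Tz_{\mathcal I}}\ \le\ \alpha_k^{\mathrm{BB1}}:=\frac{s^Ts}{s^Tz}\ \le\ \frac1{\mu_{\min}}.$$

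*Proof.* For $i\in\mathcal J$, soft-thresholding $-\alpha_{k-1}g_i^{(k-1)}$ at level $\alpha_{k-1}\lambda$ gives $y_i^{(k-1)}=0$. Thus $s_{\mathcal J}=0$ and $z_{\mathcal I}=Bs_{\mathcal I}$. With $q_j=s_{\mathcal I}^TB^js_{\mathcal I}>0$, the two steplengths are $q_1/q_2$ and $q_0/q_1$. Diagonalizing $B$ gives $q_2\le\mu_{\max}q_1$ and $\mu_{\min}q_0\le q_1$, while the Cauchy-Schwarz inequality gives $q_1^2\le q_0q_2$. □

## 4. Convergence of the nonmonotone proximal gradient method

We return to problem (1) under (A). The method below is [4, Algorithm 1]; our $\Delta_k$ is the quantity $-h_\gamma^{(k)}(y^{(k)},x^{(k)})$ of that paper.

**Algorithm 1.** Fix $0<\alpha_{\min}\le\alpha_{\max}$, $\gamma\in[0,1]$, $\sigma,\beta\in(0,1)$ and $x^{(0)}\in\operatorname{dom}(f_1)$. For $k=0,1,\dots$:

- STEP 1. Pick $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and a reference value $\bar f_k=f(x^{(k)})+\xi_k$ with $\xi_k\ge0$.
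- STEP 2. Compute $y^{(k)}=\operatorname{prox}_{\alpha_kf_1}(x^{(k)}-\alpha_kg^{(k)})$, $d^{(k)}=y^{(k)}-x^{(k)}$ and
$$\Delta_k=f_1(x^{(k)})-f_1(y^{(k)})-{g^{(k)}}^Td^{(k)}-\frac{\gamma}{2\alpha_k}\|d^{(k)}\|^2 .$$
- STEP 3. Let $\nu_k$ be the first $t\in\{1,\beta,\beta^2,\dots\}$ such that
$$f(x^{(k)}+td^{(k)})\le\bar f_k-\sigma t\Delta_k. \tag{3}$$
- STEP 4. Set $x^{(k+1)}=x^{(k)}+\nu_kd^{(k)}$.

### 4.1. Estimates for a single iteration

**Lemma 4.1.** *Let $x^{(k)}\in\operatorname{dom}(f_1)$, and omit the index $k$.*

*(i) For every $z\in\mathbb R^n$,*

$$f_1(z)\ \ge\ f_1(x)-\Big(g+\frac d\alpha\Big)^T(z-x)-\Delta+\frac{\|d\|^2}{2\alpha}. \tag{4}$$

*In particular, the choice $z=x$ gives*

$$\|d\|^2\le2\alpha_{\max}\Delta. \tag{5}$$

*(ii) For every $t\in(0,1]$ there is $u\in[x,x+td]$ such that*

$$f(x+td)\le f(x)-t\Delta+t\,\|\nabla f_0(u)-g\|\,\|d\|. \tag{6}$$

*If $t$ violates (3), then*

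$$0<\Delta<C\,\|\nabla f_0(u)-g\|^2,\qquad C=\frac{2\alpha_{\max}}{(1-\sigma)^2}. \tag{7}$$

*Proof.* (i) Lemma 2.1 gives $-(g+d/\alpha)\in\partial f_1(y)$. Since $z-y=(z-x)-d$, this means

$$f_1(z)\ge f_1(y)+g^Td+\frac{\|d\|^2}{\alpha}-\Big(g+\frac d\alpha\Big)^T(z-x).$$

Substitute $f_1(y)+g^Td=f_1(x)-\Delta-\frac\gamma{2\alpha}\|d\|^2$ and use $\gamma\le1$.

(ii) The segment $[x,y]$ lies in $\operatorname{dom}(f_1)\subseteq\Omega$. By the mean value theorem and the convexity of $f_1$, for some $u\in[x,x+td]$,

$$f(x+td)-f(x)\le t\,\nabla f_0(u)^Td+t\big(f_1(y)-f_1(x)\big)\le t\,(\nabla f_0(u)-g)^Td-t\Delta,$$

which gives (6). If $t$ violates (3), the left-hand side exceeds $-\sigma t\Delta$, because $\xi\ge0$. Therefore, by (5),

$$(1-\sigma)\Delta<\|\nabla f_0(u)-g\|\sqrt{2\alpha_{\max}\Delta}.$$

This excludes $\Delta=0$. Dividing by $\sqrt\Delta$ and squaring yields (7). □

The termination result [4, Theorem 4.1] follows at once, with no need to assume $\Delta_k>0$.

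**Theorem 4.1.** *Under (A), Step 3 ends after finitely many trials at every iteration, and all iterates lie in $\operatorname{dom}(f_1)$.*

*Proof.* Let $x^{(k)}\in\operatorname{dom}(f_1)$. As $t\to0$, the point $u$ tends to $x^{(k)}$, so (7) fails for all small $t$. These $t$ therefore satisfy (3). Moreover, $x^{(k+1)}\in[x^{(k)},y^{(k)}]\subseteq\operatorname{dom}(f_1)$. □

### 4.2. Stationarity of the limit points

The next criterion holds for any choice of $\xi_k\ge0$.

**Proposition 4.1.** *Under (A), suppose that $x^{(k)}\to\bar x$ and $\nu_k\Delta_k\to0$ along an infinite set $K\subseteq\mathbb N$. Then $\bar x$ is stationary.*

*Proof.* All limits are taken along $K$. If $\nu_k<1$, the trial value $t=\nu_k/\beta$ violated (3), and we let $u^{(k)}$ be the corresponding point in (7). If $\nu_k=1$, we let $u^{(k)}=x^{(k)}$. In both cases, by (7), (5) and $\nu_k^2\le\nu_k$,

$$\Delta_k\le\nu_k\Delta_k+C\,\|\nabla f_0(u^{(k)})-\nabla f_0(x^{(k)})\|^2,\qquad \|u^{(k)}-x^{(k)}\|^2\le\frac{2\alpha_{\max}}{\beta^2}\,\nu_k\Delta_k. \tag{8}$$

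The second inequality gives $u^{(k)}\to\bar x$. Since $\nabla f_0$ is continuous at $\bar x\in\overline{\operatorname{dom}(f_1)}$, the first gives $\Delta_k\to0$. Then $d^{(k)}/\alpha_k\to0$, by (5) and $\alpha_k\ge\alpha_{\min}$. Passing to the limit in (4), with $f_1$ lower semicontinuous, we obtain

$$f_1(z)\ge f_1(\bar x)-\nabla f_0(\bar x)^T(z-\bar x)\qquad\forall z\in\mathbb R^n .$$

As $f_1$ is proper, this says that $\bar x\in\operatorname{dom}(f_1)$ and $-\nabla f_0(\bar x)\in\partial f_1(\bar x)$. □

We can now prove the main theorem, [4, Theorem 4.2].

**Theorem 4.2.** *Under (A), let $\{x^{(k)}\}$ be generated by Algorithm 1. Suppose that $\xi_k\to0$ and that, for all $k$,*

$$0\le\xi_{k+1}\le(1-\delta_{k+1})\big(f(x^{(k)})+\xi_k-f(x^{(k+1)})\big),\qquad\delta_{k+1}\in[0,1]. \tag{9}$$

*Then every limit point $\bar x$ of $\{x^{(k)}\}$ is stationary for (1).*

*Proof.* By (3) and (5),

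$$0\le\sigma\nu_k\Delta_k\le\bar f_k-f(x^{(k+1)})=\bar f_k-\bar f_{k+1}+\xi_{k+1}. \tag{10}$$

Thus (9) gives $\xi_{k+1}\le\bar f_k-f(x^{(k+1)})$, that is, $\bar f_{k+1}\le\bar f_k$. Since $\bar f_k\ge f(x^{(k)})$ and $f$ is lower semicontinuous, $\lim_k\bar f_k\ge f(\bar x)>-\infty$. The right-hand side of (10) therefore tends to zero, and Proposition 4.1 applies. □

**Remark 4.1.** The proof in [4, Appendix A], which follows [3], treats the case $\Delta_k=0$ separately and then proceeds in five stages:

1. It invokes the joint continuity of $(x,\alpha)\mapsto\operatorname{prox}_{\alpha f_1}(x-\alpha\nabla f_0(x))$.
2. It extracts a subsequence along which $y^{(k)}$ and $\alpha_k$ converge.
3. It bounds $\Delta_k$ by means of an affine minorant of $f_1$.
4. It extracts a second subsequence and repeats the termination argument to reach a contradiction.
5. It concludes by strong convexity and the fixed point characterization of stationarity.

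Here stages 1–3 are absent, stage 4 is replaced by (8), and stage 5 by a limit in (4). Analogues of stages 3 and 4 also occur in [12, Proposition 20], and the proof in [16] likewise needs a contradiction along subsequences.

Several ideas are borrowed. Examining the last rejected step is standard for Armijo rules. An estimate of type (5), and the use of lower semicontinuity to pass to the limit in the proximal subproblem, are found in [16]. Controlling the proximal step by the behavior of $f_0$ at a rejected trial point is familiar from the convex analyses [2, 15]. Finally, (4) is an instance of the transportation formula [8, Chapter XI]: it shows that $-(g+d/\alpha)$ is a $\Delta$-subgradient of $f_1$ at $x$.

**Remark 4.2.** No compactness was used in Sections 4.1 and 4.2. With Definition 2.1, their proofs hold verbatim in a real Hilbert space, for limit points in the norm topology.

### 4.3. The max-type reference value

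The following result is [4, Corollary 4.1] without its three additional assumptions.

**Theorem 4.3.** *Under (A), let $\{x^{(k)}\}\subset\mathbb R^n$ be generated by Algorithm 1 with*

$$\bar f_k=\max_{0\le j\le\min\{k,M-1\}}f(x^{(k-j)})$$

*for some integer $M\ge1$. Then every limit point $\bar x$ of $\{x^{(k)}\}$ is stationary for (1).*

*Proof.* Let $x^{(k)}\to\bar x$ along $K$. By (3) and (5), $\bar f_{k+1}\le\max\{\bar f_k,f(x^{(k+1)})\}=\bar f_k$. As in Theorem 4.2, $\{\bar f_k\}$ has a finite limit.

We first check that the points $x^{(k)},\dots,x^{(k+M)}$, $k\in K$, form a bounded set. (This is immediate under the bounded level set assumption of [4].) Fix $p$ and $v\in\partial f_1(p)$, for instance $p=y^{(0)}$. At any iteration, adding the subgradient inequalities for $v\in\partial f_1(p)$ and $-(g+d/\alpha)\in\partial f_1(y)$ gives

$$\|y-p\|^2\le\big(x-p-\alpha(g+v)\big)^T(y-p).$$

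Since $x^{(i+1)}\in[x^{(i)},y^{(i)}]$, it follows that

$$\|x^{(i+1)}-p\|\le\|x^{(i)}-p\|+\alpha_{\max}\|g^{(i)}+v\|.$$

By (A), $\nabla f_0$ is bounded on bounded subsets of $\operatorname{dom}(f_1)$, so $M$ applications of this inequality prove the claim. Let $G$ bound $\|\nabla f_0\|$ on the convex hull of these points.

Now fix $k\in K$ and consider the gaps $e_i=\bar f_k-f(x^{(i)})\ge0$ for $k\le i\le k+M$. For $k\le i<k+M$, condition (3) and $\bar f_i\le\bar f_k$ give $\sigma\nu_i\Delta_i\le e_{i+1}$. Hence, by (6) and (5),

$$e_i-e_{i+1}=f(x^{(i+1)})-f(x^{(i)})\le2G\nu_i\|d^{(i)}\|\le\kappa\sqrt{e_{i+1}},\qquad\kappa=2G\sqrt{2\alpha_{\max}/\sigma}.$$

In other words, $e_i\le\varphi(e_{i+1})$, where $\varphi(r)=r+\kappa\sqrt r$ does not depend on $k$.

By the definition of $\bar f_{k+M}$, there is $j\in\{1,\dots,M\}$ with $e_{k+j}=\bar f_k-\bar f_{k+M}$. Since $\varphi$ is increasing and $\varphi(r)\ge r$,

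$$\sigma\nu_k\Delta_k\le e_{k+1}\le\varphi^{\circ(M-1)}\big(\bar f_k-\bar f_{k+M}\big), \tag{11}$$

where $\varphi^{\circ m}$ denotes the $m$-fold composition. The right-hand side tends to zero, because $\varphi$ is continuous and $\varphi(0)=0$. Proposition 4.1 completes the proof. □

**Remark 4.3.** Working backward from the index that attains the maximum is the idea of [7], and localizing the analysis around one limit point appears in [13]. The closest result to (11) is [9, Proposition 5.1], where the gaps obey a linear recursion derived from a locally Lipschitz gradient. The square root in $\varphi$ lets us use only a local bound on the gradient. The analysis in [9] allows a nonconvex $f_1$ and concerns backtracking on $\alpha_k$, so neither its convergence theorem nor Theorem 4.3 contains the other.

## 5. Conclusions

Under (A), the convergence theory of Algorithm 1 follows from the subgradient inequality (4) and the mean value estimate (6). Together they show that a limit point is stationary whenever $\nu_k\Delta_k$ vanishes along a subsequence converging to it. The reference value matters only in verifying this condition, which is done by (10) under the hypotheses of [4, Theorem 4.2] and by (11) for the max-type rule. Since the steplengths enter only through the bounds $\alpha_{\min}\le\alpha_k\le\alpha_{\max}$, the results apply to every BB-like rule truncated to that interval.
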